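\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}

\title{{\bf Quasi-stationary Analysis of Partly Reflected Elliptic Diffusions, Uniformly in the Absorbing Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Champagnat, Schott and Villemonais proved that the diffusion model of colliding stacks, conditioned to avoid deadlock, converges exponentially fast to its quasi-stationary distribution. They assume H\"older coefficients and normal reflection, and their constants are unspecified. We treat uniformly elliptic Markov diffusions with bounded measurable coefficients in a bounded Lipschitz domain, killed in an arbitrary way at the boundary, whose reflection term has bounded mean variation. This covers the banker algorithm and completely-$\mathcal S$ oblique reflection. The convergence holds in relative error, uniformly in the initial law, with constants that do not depend on the killing rule. For normal reflection in a convex domain lying between concentric balls of radii $1$ and $\kappa\geq2$, and a drift bounded by $1$, the rate is at least $\kappa^{-N\kappa}$, where $N$ depends only on the dimension and the ellipticity. When the absorbing set is arbitrary, this is optimal up to the value of $N$.
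\end{abstract}

\section{Introduction}

A system of processors sharing finitely many resources can be modeled by a diffusion in a polytope. The diffusion is reflected on some faces and absorbed on the others, and absorption represents deadlock. Champagnat, Schott and Villemonais~\cite{CSV} proposed to study such systems through their quasi-stationary distribution (QSD). Their main result, \cite[Theorem~4.3]{CSV}, gives a unique QSD $\alpha$ and constants $C,\gamma>0$ such that, for every initial law $\mu$,
\begin{equation}
\label{eq:CSV}
\|\PP_\mu(X_t\in\cdot\mid t<\tau)-\alpha\|_{TV}\leq Ce^{-\gamma t},\qquad t\geq0,
\end{equation}
where $\tau$ is the deadlock time. It applies to colliding stacks with normal reflection and H\"older coefficients. It says nothing about the size of $C$ and $\gamma$, although the applications in~\cite{CSV} require $\gamma$ to be much larger than the deadlock rate.

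We improve this theorem in three ways.
\begin{itemize}
\item The uniformly elliptic diffusion may have bounded measurable coefficients, live in any bounded Lipschitz domain, and be killed at the boundary by any Markovian rule. The reflection may be oblique, as long as its mean variation is bounded. We check this last condition in polyhedra under an assumption weaker than the completely-$\mathcal S$ condition.
\item The convergence also holds in relative error, uniformly over all initial laws and all Borel sets.
\item One can take $C=6$, and $\gamma$ has a lower bound which does not involve the killing rule. For normal reflection in convex domains, this bound has the optimal order in the aspect ratio, up to a constant in the exponent.
\end{itemize}

Section~\ref{sec:ex} presents the models. Section~\ref{sec:QSD} gives a criterion for convergence to a QSD in terms of occupation times. In Section~\ref{sec:main} we discuss earlier work, and state and prove the main results. Section~\ref{sec:sharp} shows that the rate is optimal, and Section~\ref{sec:ccl} lists what remains open.

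\section{Examples}
\label{sec:ex}

\subsection{Colliding stacks and banker algorithm}

With $d$ processors and $r$ resources, the set of states without deadlock is
\begin{equation}
\label{eq:polytope}
E=\{x\in\RR_+^d:\ x_i\leq c_i\ \ \forall i\leq d,\quad \langle x,v_j\rangle<m_j\ \ \forall j\leq r\},
\end{equation}
where $c_i\in(0,\infty]$, $m_j>0$ and $v_j\in\RR_+^d\setminus\{0\}$. Reflection takes place on the faces $x_i=0$ and $x_i=c_i$, and absorption on the faces $\langle x,v_j\rangle=m_j$. The largest value of $x_i$ in $\overline E$ is
\[
\ell_i=\min\big(c_i,\ \min_j m_j/v_{j,i}\big),
\]
which we assume to be finite. Colliding stacks correspond to $c_i=\infty$ for all $i$, and this is the case treated in~\cite[Theorem~4.3]{CSV}. Finite values of $c_i$ give the banker algorithm. Asymptotic analyses of these models can be found in~\cite{Fla,LoS,CDS}.

\subsection{Oblique reflection and other deadlock rules}

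If a request blocked at one processor changes the load of the others, the process is pushed from the $i$-th reflecting face in a direction $g_i$ which differs from the inward normal $n_i$. In an orthant, a semimartingale Brownian motion with these directions exists from every starting point if and only if the matrix $\mathsf R=(\langle n_i,g_j\rangle)_{i,j}$ is completely-$\mathcal S$~\cite{RW,TW}. This means that each principal submatrix maps some nonnegative vector to a positive one. General polyhedra are treated in~\cite{DW}.

One may also let the system fail only on an irregular part of the boundary, or at a rate proportional to the boundary local time. The next model includes these variants.

\subsection{Description of the general model}
\label{sec:model}

Let $d\geq2$, let $G\subset\RR^d$ be a bounded domain and set $\delta(x)=\operatorname{dist}(x,\partial G)$. We write $|\cdot|$ for Lebesgue measure. Given $\rho>0$ and $\kappa\geq2$, we call $G$ a \emph{$(\rho,\kappa)$-domain} if there is $x_0\in G$ such that:
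\begin{itemize}
\item[(G1)] for each $x\in G$, there is a $1$-Lipschitz path $\psi:[0,\kappa\rho]\to G$ from $x$ to $x_0$ with $\delta(\psi(s))\geq s/\kappa$ for all $s$;
\item[(G2)] $|\{x\in\overline G:\delta(x)\leq s\rho\}|\leq d\kappa s|G|$ for all $s\in(0,1]$.
\end{itemize}
Then $|\partial G|=0$, and $G$ lies within distance $\kappa\rho$ of $x_0$.

Condition (G1) is John's condition, and every bounded Lipschitz domain is a $(\rho,\kappa)$-domain for some $\rho,\kappa$. A convex domain with
\begin{equation}
\label{eq:balls}
B(x_0,\rho)\subset G\subset B(x_0,\kappa\rho)
\end{equation}
is a $(\rho,\kappa)$-domain. Indeed $\delta$ is concave on $G$, so segments satisfy (G1), and for $s<1$ we have $\delta>s\rho$ on $x_0+(1-s)(G-x_0)$, which gives (G2).

Let $a$ and $b$ be Borel functions on $\overline G$, with values in the symmetric matrices and in $\RR^d$, such that
\begin{equation}
\label{eq:coef}
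\Lambda^{-1}I\leq a(x)\leq\Lambda I,\qquad |b(x)|\leq1/\rho .
\end{equation}
Any bounded drift is allowed after decreasing $\rho$, since a $(\rho,\kappa)$-domain is a $(\rho',\kappa\rho/\rho')$-domain for all $\rho'\leq\rho$. We set $L=\sum_{i,k}a_{ik}\partial_i\partial_k+\sum_ib_i\partial_i$.

Let $E$ be a Borel set with $G\subset E\subset\overline G$. Let $(X,(\PP_x)_{x\in E})$ be a time-homogeneous Markov process on $E$ with lifetime $\tau\in(0,\infty]$, whose kernel $P_t(x,A)=\PP_x(t<\tau,X_t\in A)$ is Borel in $(t,x)$. We call $X$ a \emph{partly reflected diffusion} if the following holds under each $\PP_x$.
\begin{itemize}
\item[(D1)] For $t<\tau$,
\[
X_t=x+M_t+\int_0^tb(X_s)\,ds+K_t .
\]
Here $M$ is a continuous local martingale with $\langle M\rangle_t=2\int_0^{t\wedge\tau}a(X_s)ds$, the process $K$ is adapted, continuous and locally of finite variation on $[0,\tau)$, and $M_0=K_0=0$. The variation $|K|$ increases only when $X\in\partial G$.
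\item[(D2)] Killing occurs only at the boundary: $\liminf_{t\uparrow\tau}\delta(X_t)=0$ a.s.\ on $\{\tau<\infty\}$.
\end{itemize}
We assume neither uniqueness in law nor the Feller property. Our only assumption on the reflection is that, for some $h\geq0$,
\begin{equation}
\tag{R}\label{eq:R}
\EE_x|K|_{\rho^2\wedge\tau}\leq h\rho,\qquad\forall x\in E,
\end{equation}
where values at time $\tau$ are left limits. It is checked for the above examples in Section~\ref{sec:refl}.

\section{Quasi-stationary distributions}
\label{sec:QSD}

In this section, $(P_t)_{t\geq0}$ is a semigroup of sub-Markov kernels on a measurable space $E$, jointly measurable in $(t,x)$. All functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. A probability measure $\alpha$ is a QSD if $\alpha P_t=\alpha(P_t1)\,\alpha$ for all $t$.

We shall work with the following two-sided estimate, where $T>0$ and $\Theta\geq1$:
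\begin{equation}
\label{eq:two}
\Theta^{-1}P_{2T}1(x)\,\|P_{2T}f\|\leq P_{5T}f(x)\leq P_{2T}1(x)\,\|P_{2T}f\|,\qquad\forall x\in E,\ \forall f\geq0.
\end{equation}
The upper bound always holds, since $\|P_{3T}f\|\leq\|P_{2T}f\|$. The lower bound implies convergence by the classical argument of Birkhoff and Hopf~\cite{Bir,Hop}, which we recall in order to keep track of the constants.

\begin{prop}
\label{prop:birk}
Assume~\eqref{eq:two} and that $P_t1>0$ on $E$ for all $t$. Then there is a unique QSD $\alpha$. There are also $\lambda_0\geq0$ and a bounded positive function $\eta$ with $\alpha(\eta)=1$, $\alpha P_t=e^{-\lambda_0t}\alpha$ and $P_t\eta=e^{-\lambda_0t}\eta$. Let $\gamma>0$ satisfy $1/\gamma\geq5T\Theta(1+\log(36\Theta^2))$. Then, for all probability measures $\mu$ and measurable sets $A$,
\begin{align}
\big|e^{\lambda_0t}\mu P_t(A)-\mu(\eta)\alpha(A)\big|&\leq e^{-\gamma t}\mu(\eta)\alpha(A),&& t\geq1/\gamma,\label{eq:c1}\\
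\Big|\frac{\mu P_t(A)}{\mu P_t(E)}-\alpha(A)\Big|&\leq4e^{-\gamma t}\alpha(A),&& t\geq1/\gamma,\label{eq:c2}\\
\Big\|\frac{\mu P_t}{\mu P_t(E)}-\alpha\Big\|_{TV}&\leq6e^{-\gamma t},&& t\geq0.\label{eq:c3}
\end{align}
\end{prop}

\begin{proof}
Let $g>0$ and $lg\leq f\leq ug$, where $l,u$ are constants. By~\eqref{eq:two},
\[
l+\frac{\|P_{2T}(f-lg)\|}{\Theta\|P_{2T}g\|}\leq\frac{P_{5T}f}{P_{5T}g}\leq u-\frac{\|P_{2T}(ug-f)\|}{\Theta\|P_{2T}g\|}.
\]
The two outer numerators add up to at least $(u-l)\|P_{2T}g\|$. Hence the oscillation of $P_{5T}f/P_{5T}g$ is at most $(1-1/\Theta)(u-l)$.

Fix $f\geq0$ and let $J_t$ be the smallest closed interval containing the values of $P_tf/P_t1$. These intervals decrease with $t$, and $|J_{t+5T}|\leq(1-1/\Theta)|J_t|$, so they shrink to a point $\alpha(f)$. By~\eqref{eq:two}, $\max J_{5T}\leq\Theta^2\min J_{5T}\leq\Theta^2\alpha(f)$. Therefore, for $t\geq5T$,
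\begin{equation}
\label{eq:ratio}
\Big|\frac{P_tf}{P_t1}-\alpha(f)\Big|\leq\varepsilon_t\,\alpha(f),\qquad\varepsilon_t:=9\Theta^2e^{-t/(5T\Theta)} .
\end{equation}
In particular $\alpha$ is a limit of probability measures in total variation, so it is a probability measure. Letting $t\to\infty$ in
\[
\frac{P_tP_sf}{P_t1}=\frac{P_{t+s}f}{P_{t+s}1}\cdot\frac{P_tP_s1}{P_t1}
\]
gives $\alpha(P_sf)=\alpha(f)\alpha(P_s1)$. Thus $\alpha$ is a QSD. The function $s\mapsto\alpha(P_s1)$ is positive, nonincreasing and multiplicative, so it equals $e^{-\lambda_0s}$ for some $\lambda_0\geq0$.

Set $\eta_t=e^{\lambda_0t}P_t1$. Taking $f=P_s1$ in~\eqref{eq:ratio} gives $|\eta_{t+s}/\eta_t-1|\leq\varepsilon_t$ for all $s\geq0$. So $\eta_t$ converges uniformly to a function $\eta$ with the stated properties, and $|\eta/\eta_t-1|\leq\varepsilon_t$. Together with~\eqref{eq:ratio}, this gives
\[
|e^{\lambda_0t}P_tf-\alpha(f)\eta|\leq4\varepsilon_t\,\alpha(f)\eta\qquad\text{whenever }\varepsilon_t\leq1/2 .
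\]
For $t\geq1/\gamma$ we have $4\varepsilon_t\leq e^{-\gamma t}$, which proves~\eqref{eq:c1}. Dividing by the same estimate for $A=E$ gives~\eqref{eq:c2}. This implies~\eqref{eq:c3} for $t\geq1/\gamma$, and for smaller $t$ the right-hand side of~\eqref{eq:c3} exceeds $2$. Uniqueness follows by applying~\eqref{eq:c3} to any QSD $\mu$.
\end{proof}

The next criterion is our main tool. It derives~\eqref{eq:two} from upper and lower bounds on occupation times, whose exponents need not match. For $\Gamma\subset\RR_+\times E$, let
\[
O_x(\Gamma)=\int_0^\infty\!\!\int_E\one_\Gamma(t,z)\,P_{Tt}(x,dz)\,dt .
\]

\begin{prop}
\label{prop:crit}
Let $\pi$ be a probability measure on $E$, let $\nu=dt\otimes\pi$, and let $E_\varepsilon$, $0<\varepsilon\leq1$, be measurable sets with $\pi(E\setminus E_\varepsilon)\leq\varepsilon$. Assume that there are $H,p\geq1$ and $\theta\in(0,1]$ such that, for all measurable $\Gamma$,
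\begin{align}
O_x(\Gamma)&\leq H\nu(\Gamma)^\theta&&\text{if }x\in E,\ \Gamma\subset[0,1]\times E,\label{eq:U}\\
O_y(\Gamma)&\geq\big(\varepsilon\nu(\Gamma)/H\big)^p&&\text{if }y\in E_\varepsilon,\ \Gamma\subset[1,3]\times E.\label{eq:L}
\end{align}
Then~\eqref{eq:two} holds with $\Theta=H^p(80Hq^2)^{2q}$, where $q=p/\theta$.
\end{prop}

The proof uses a variant of a standard iteration lemma (compare~\cite{GG}).

\begin{lem}
\label{lem:iter}
Let $H,q\geq1$ and $A\geq0$. Let $m:[1,2]\to\RR_+$ be bounded and satisfy
\[
m(u)\leq A\zeta^{-q}+\frac{H\zeta}{s}\,m(u-s)\qquad\text{for }1\leq u-s<u\leq2,\quad0<\zeta\leq1 .
\]
Then $m(2)\leq\Theta_0A$, where $\Theta_0=(80Hq^2)^q$.
\end{lem}

\begin{proof}
Let $u_k=1+1/(k+1)$ for $k\geq0$. Choosing $s=u_k-u_{k+1}\geq(k+2)^{-2}$ and $\zeta=s/(2H)$ gives
\[
m(u_k)\leq A(2H)^q(k+2)^{2q}+\tfrac12m(u_{k+1}).
\]
We iterate, using that $m$ is bounded and that $y^{2q}\leq(4q/e)^{2q}e^{y/2}$ for $y\geq0$:
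\[
m(2)\leq A(2H)^q(4q/e)^{2q}\sum_{k\geq0}2^{-k}e^{(k+2)/2}\leq16A(5Hq^2)^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
After a linear change of time, $T=1$. Fix $f\geq0$. We may assume that $\|P_2f\|=1$.

\smallskip
\emph{Step 1.} We first prove that
\begin{equation}
\label{eq:carleson}
P_tf(y)\geq\Theta_0^{-1}(\varepsilon/H)^p,\qquad\forall y\in E_\varepsilon,\ \forall t\in[3,4].
\end{equation}
Fix such $y$ and $t$, a number $I>P_tf(y)$ and $\zeta\in(0,1]$. Set
\[
S=I(H/\varepsilon)^p\zeta^{-q},\qquad\Gamma=\{(v,z)\in[1,2]\times E:\ P_vf(z)>S\}.
\]
The image of $\Gamma$ under $(v,z)\mapsto(t-v,z)$ lies in $[1,3]\times E$ and has measure $\nu(\Gamma)$. By~\eqref{eq:L},
\[
I\geq\int_1^2P_{t-v}P_vf(y)\,dv\geq S\big(\varepsilon\nu(\Gamma)/H\big)^p,
\]
that is, $\nu(\Gamma)^\theta\leq\zeta$. The function $m(u)=\|P_uf\|$ is nonincreasing. For $1\leq u-s<u\leq2$ and $x\in E$, write
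\[
P_uf(x)=\frac1s\int_0^s\!\!\int_EP_{u-v}f(z)\,P_v(x,dz)\,dv .
\]
The integrand is at most $S$ if $(u-v,z)\notin\Gamma$, and it is always at most $m(u-s)$. So~\eqref{eq:U} gives
\[
m(u)\leq I(H/\varepsilon)^p\zeta^{-q}+\frac{H\zeta}s\,m(u-s).
\]
By Lemma~\ref{lem:iter}, $1=m(2)\leq\Theta_0I(H/\varepsilon)^p$. Letting $I\downarrow P_tf(y)$ proves~\eqref{eq:carleson}.

\smallskip
\emph{Step 2.} Fix $x\in E$ and consider the nonincreasing function $n(u)=P_u1(x)$. For $1\leq u-s<u\leq2$ and $\varepsilon\in(0,1]$,
\[
n(u)\leq\frac1s\int_{u-s}^uP_v(x,E_\varepsilon)\,dv+\frac1s\int_{u-s}^uP_v(x,E\setminus E_\varepsilon)\,dv .
\]
For $v\in[1,2]$, the identity $P_5f=P_vP_{5-v}f$ and~\eqref{eq:carleson} give
\[
P_v(x,E_\varepsilon)\leq\Theta_0(H/\varepsilon)^pP_5f(x).
\]
By~\eqref{eq:U}, the second integral is
\[
\int_EP_{u-s}(x,dz)\,O_z\big([0,s]\times(E\setminus E_\varepsilon)\big)\leq H\varepsilon^\theta n(u-s).
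\]
With $\zeta=\varepsilon^\theta$, we obtain
\[
n(u)\leq\Theta_0H^pP_5f(x)\,\zeta^{-q}+\frac{H\zeta}s\,n(u-s).
\]
Lemma~\ref{lem:iter} now gives $P_21(x)\leq\Theta_0^2H^pP_5f(x)$, as required.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Convergence for partly reflected diffusions}

Property~\eqref{eq:CSV} was characterized by Champagnat and Villemonais~\cite{CV}, and criteria for convergence in relative error were given by Tough~\cite{Tou}. Estimates like~\eqref{eq:two} are known as parabolic boundary Harnack principles, or as intrinsic ultracontractivity. For nondivergence operators in nonsmooth domains, results of this kind are available when the whole boundary is absorbing (Bass and Burdzy~\cite{BB}; H\'uska, Pol\'a\v cik and Safonov~\cite{HPS}), and when the whole boundary carries an oblique derivative condition (H\'uska~\cite{Hus}). The theory of inner uniform domains~\cite{GS,LSC} can accommodate mixed conditions, but it relies on a Dirichlet form, which our processes need not have.

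For mixed conditions in nondivergence form, the closest result that we know of after~\cite{CSV} is due to Carillo, Delande and Nectoux~\cite[Theorem~1]{CDN}. They allow any attainable closed absorbing set. They assume normal reflection, and either a $C^3$ domain with Lipschitz coefficients or a $C^4$ domain with $a=I$ and continuous $b$. Their bound is in total variation and has the form $Ce^{-\gamma t}/\mu(\eta)$, so it is not uniform in $\mu$, and their constants are not estimated.

\begin{thm}
\label{thm:main}
There is a constant $N$, depending only on $d$ and $\Lambda$, with the following property. Let $X$ be a partly reflected diffusion in a $(\rho,\kappa)$-domain, satisfying~\eqref{eq:coef} and~\eqref{eq:R}, and set
\[
\gamma=\rho^{-2}(\kappa+h)^{-N\kappa}.
\]
Then $X$ has a unique QSD $\alpha$ and, for every initial law $\mu$ on $E$,
\[
\|\PP_\mu(X_t\in\cdot\mid t<\tau)-\alpha\|_{TV}\leq6e^{-\gamma t},\qquad\forall t\geq0 .
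\]
Moreover, there are $\lambda_0\geq0$ and a bounded positive function $\eta$, with $\alpha(\eta)=1$ and $P_t\eta=e^{-\lambda_0t}\eta$, such that for all $t\geq1/\gamma$ and all Borel $A\subset E$,
\begin{align*}
|\PP_\mu(X_t\in A\mid t<\tau)-\alpha(A)|&\leq4e^{-\gamma t}\alpha(A),\\
|e^{\lambda_0t}\PP_\mu(t<\tau,\,X_t\in A)-\mu(\eta)\alpha(A)|&\leq e^{-\gamma t}\mu(\eta)\alpha(A).
\end{align*}
\end{thm}

The last estimate describes the deadlock from any initial state, however close to the absorbing set. Let $A\subset\partial G$ be Borel, and integrate $x\mapsto\PP_x(\tau<\infty,X_{\tau-}\in A)$. We find that, for $t\geq1/\gamma$, the probability $\PP_\mu(t<\tau<\infty,\,X_{\tau-}\in A)$ is equal to
\[
\mu(\eta)\,e^{-\lambda_0t}\,\PP_\alpha(\tau<\infty,X_{\tau-}\in A)
\]
up to a relative error $e^{-\gamma t}$.

In all the cases of Section~\ref{sec:refl}, the constant $h$ is independent of the killing rule. So $\gamma$ stays fixed when the absorbing set shrinks, and the regime $\lambda_0\ll\gamma$ considered in~\cite{CSV} is reached as soon as $\lambda_0$ is small enough.

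\medskip
The proof uses two estimates of Krylov, which are special cases of~\cite[Lemma~4.1]{K1} and~\cite[Theorem~3.5]{K2}.
\begin{itemize}
\item[(K1)] Let $Z=Z_0+M+V$ be a continuous semimartingale in $\RR^d$, with $d\langle M\rangle_t=2a_t\,dt$ and $V$ of finite variation. For every stopping time $\sigma$ and Borel set $\Gamma\subset\RR^{d+1}$,
\begin{multline*}
\EE\int_0^\sigma(\det a_t)^{\frac1{d+1}}\one_\Gamma(t,Z_t)\,dt\\
\leq C(d)\Big((\EE|V|_\sigma)^2+\EE\int_0^\sigma\operatorname{tr}a_t\,dt\Big)^{\frac d{2d+2}}|\Gamma|^{\frac1{d+1}}.
\end{multline*}
\item[(K2)] Let $dZ_t=(2a_t)^{1/2}dW_t+b_t\,dt$, where $W$ is a Brownian motion and $a_t,b_t$ are progressively measurable, with $\Lambda^{-1}I\leq a_t\leq\Lambda I$ and $|b_t|\leq1$. Let $R\leq1$, let $Z$ start from a point of $B(z,R/2)$, and let $\sigma$ be its exit time from $B(z,R)$. There is $C=C(d,\Lambda)$ such that, for every Borel subset $\Gamma$ of $Q=[R^2,2R^2)\times B(z,R)$,
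\[
\EE\int_0^\sigma\one_\Gamma(t,Z_t)\,dt\geq C^{-1}R^2\big(|\Gamma|/|Q|\big)^C .
\]
\end{itemize}
By (D1) and (D2), as long as $X$ stays in a compact subset of $G$, it is not killed and $K$ is constant. Hence (K2) applies to $X$ when $\overline B(z,R)\subset G$: it suffices to continue $X$ after time $\sigma\wedge2R^2$ by an independent Brownian motion.

Replacing $X_t$ by $\rho^{-1}X_{\rho^2t}$, we assume in the rest of this subsection that $\rho=1$. The letter $C$ denotes constants which depend only on $d$ and $\Lambda$ and may change from line to line. We first estimate the cost of traveling between two interior points, using the usual barrier for slanted cylinders along a tube of variable width.

\begin{lem}
\label{lem:tube}
Let $\beta\in(0,1]$, let $y,z\in G$ satisfy $\delta(y),\delta(z)\geq\beta$, and let $t\in[\kappa/2,3\kappa]$. Then
\[
\PP_y\Big(t<\tau,\ |X_t-z|<\frac\beta{6\kappa}\Big)\geq(\beta/\kappa)^{C\kappa}.
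\]
\end{lem}

\begin{proof}
We construct Lipschitz functions $c:[0,t]\to G$ and $R:[0,t]\to(0,1]$ with $c(0)=y$, $c(t)=z$, $R(t)=\beta/(6\kappa)$ and
\begin{equation}
\label{eq:tube}
2R\leq\delta(c),\qquad|c'|,|R'|\leq\frac1R,\qquad\int_0^t\frac{du}{R(u)^2}\leq C\kappa\log\frac\kappa\beta .
\end{equation}
Let $\psi$ be the path from $y$ to $x_0$ given by (G1). It satisfies
\[
\delta(\psi(s))\geq\max(\beta-s,\,s/\kappa)\geq\frac{\beta+s}{3\kappa}.
\]
Take $c=\psi(s)$ and $R=(\beta+s)/(6\kappa)$, where $s=s(u)$ goes from $0$ to $\kappa$ with speed $ds/du=1/R$. This takes time $(\beta+\kappa/2)/6\leq\kappa/6$, and contributes $\int_0^\kappa ds/R=6\kappa\log(1+\kappa/\beta)$ to the integral. At the end of $[0,t]$, use the same construction for $z$, run backwards. In between, keep $c=x_0$ and $R=(\beta+\kappa)/(6\kappa)\geq1/6$, which contributes at most $108\kappa$. Since $\kappa/\beta\geq2$, this gives~\eqref{eq:tube}.

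Set $\xi=(x-c(u))/R(u)$, $\zeta=1-|\xi|^2$ and $w(u,x)=\zeta^3$. Where $|\xi|\leq1$,
\begin{align*}
R^2(\partial_u+L)w&=24\zeta\langle a\xi,\xi\rangle-6\zeta^2\big(\operatorname{tr}a+R\langle b-c',\xi\rangle-RR'|\xi|^2\big)\\
&\geq24\Lambda^{-1}\zeta(1-\zeta)-(6d\Lambda+18)\zeta^2\ \geq\ -C\zeta^3 .
\end{align*}
The last step uses $C'\zeta^2\leq24\Lambda^{-1}\zeta+C\zeta^3$, with $C'=24\Lambda^{-1}+6d\Lambda+18$.

Let $\sigma$ be the first time $u\leq t$ at which $|X_u-c(u)|=R(u)$, with $\sigma=\infty$ if there is none. Before $\sigma\wedge t$ the process stays in a compact subset of $G$, so $\sigma\wedge t<\tau$ and $K_{\cdot\wedge\sigma\wedge t}=0$. By It\^o's formula, the process $\exp(C\int_0^uR^{-2})\,w(u,X_u)$, stopped at $\sigma\wedge t$, is a bounded submartingale. It starts from $1$, and it ends at $0$ if $\sigma\leq t$. Therefore $1\leq\exp(C\int_0^tR^{-2})\,\PP_y(\sigma>t)$, and the lemma follows from~\eqref{eq:tube}.
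\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:crit} with $T=\kappa$, with $\pi$ the normalized Lebesgue measure on $G$, and with
\[
E_\varepsilon=\Big\{x\in G:\delta(x)>\frac\varepsilon{d\kappa}\Big\},\qquad\theta=\frac1{d+1},\qquad H=C_0(\kappa+h)^2,
\]
where $C_0=C_0(d,\Lambda)$ is large. By (G2), $\pi(E\setminus E_\varepsilon)\leq\varepsilon$. For $\Gamma\subset\RR_+\times E$, let $\widehat\Gamma=\{(\kappa t,z):(t,z)\in\Gamma\}$. Then
\[
|\widehat\Gamma|=\kappa|G|\,\nu(\Gamma),\qquad\kappa\,O_x(\Gamma)=\EE_x\int_0^\tau\one_{\widehat\Gamma}(t,X_t)\,dt .
\]

\emph{Proof of~\eqref{eq:U}.} By~\eqref{eq:R}, the process $X$, extended by continuity at $1\wedge\tau$ and stopped there, is a continuous semimartingale whose finite variation part has mean variation at most $1+h$. By (K1), for every Borel set $\Gamma'$,
\[
\EE_x\int_0^{1\wedge\tau}\one_{\Gamma'}(t,X_t)\,dt\leq C(1+h)|\Gamma'|^\theta .
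\]
Let $\Gamma\subset[0,1]\times E$. Cut $[0,\kappa]$ into at most $2\kappa$ intervals of length at most $1$, and use the Markov property at their left endpoints. Since $|G|\leq C\kappa^d$, we get
\[
O_x(\Gamma)\leq C(1+h)|\widehat\Gamma|^\theta\leq C\kappa(1+h)\,\nu(\Gamma)^\theta\leq H\nu(\Gamma)^\theta .
\]

\emph{Proof of~\eqref{eq:L}.} Let $y\in E_\varepsilon$ and $\Gamma\subset[1,3]\times E$, with $v=\nu(\Gamma)\in(0,2]$. Set
\[
\beta=\frac{\varepsilon v}{8d\kappa},\qquad R=\frac\beta{3\kappa},\qquad\Gamma'=\{(s,x)\in\widehat\Gamma:\delta(x)>2\beta\}.
\]
Then $\delta(y)\geq\beta$. By (G2), $\pi(\delta\leq2\beta)\leq v/4$, so $|\Gamma'|\geq\kappa|G|v/2$.

Consider the cylinders $Q(t,z)=[t+R^2,t+2R^2)\times B(z,R)$, which all have the same volume $|Q|$. For each point of $\Gamma'$, the set of $(t,z)$ such that $Q(t,z)$ contains this point has measure $|Q|$ and lies in $[\kappa/2,3\kappa]\times G$. By Fubini's theorem,
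\[
\int_{\kappa/2}^{3\kappa}\!\int_G\frac{|\Gamma'\cap Q(t,z)|}{|Q|}\,dz\,dt=|\Gamma'| .
\]
Hence there is $(t,z)\in[\kappa/2,3\kappa]\times G$ with $|\Gamma'\cap Q(t,z)|\geq v|Q|/5$. Since $Q(t,z)$ meets $\Gamma'$, we have $\delta(z)\geq2\beta-R\geq\beta>R$. We apply Lemma~\ref{lem:tube}, then the Markov property at time $t$, and then (K2):
\[
O_y(\Gamma)\geq(\beta/\kappa)^{C\kappa}\cdot\frac1{C\kappa}\cdot R^2\cdot(v/5)^C .
\]
For $C_0$ large, each of the numbers $\beta/\kappa$, $1/(C\kappa)$, $R$ and $v/5$ is at least $\varepsilon v/H$, and $\varepsilon v/H\leq1$. So~\eqref{eq:L} holds with $p=C\kappa$.

\smallskip
\emph{Conclusion.} Since $\kappa+h\geq2$, Proposition~\ref{prop:crit} gives~\eqref{eq:two} with $\Theta\leq(\kappa+h)^{C\kappa}$.

It remains to check that $P_t1>0$. Let $x\in E$. We have $\tau>0$ a.s., and by~\eqref{eq:U} the process spends no time on $\partial G$ before time $\kappa$. So $P_s(x,G)>0$ for some $s$. By Lemma~\ref{lem:tube}, $P_\kappa1>0$ on $G$, and therefore $P_\kappa1(x)\geq P_{s+\kappa}1(x)>0$. By the semigroup property, $P_t1>0$ on $E$ for all $t$.

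The theorem now follows from Proposition~\ref{prop:birk}, because
\[
5\kappa\Theta\big(1+\log(36\Theta^2)\big)\leq(\kappa+h)^{N\kappa}
\]
for a suitable $N=N(d,\Lambda)$.
\end{proof}

The principle of combining polynomial interior estimates with an iteration near the boundary is familiar from proofs of the boundary Harnack inequality~\cite{BB,DS}. What we use here is that the iteration can be run on the whole state space, with occupation times only. This is why no analysis is needed at the corners, or where the absorbing and reflecting parts of the boundary meet.

\subsection{The assumption on the reflection}
\label{sec:refl}

We write $K_t=\int_0^tg_s\,dY_s$, where $Y$ is continuous and nondecreasing and $g_s\in\RR^d$ is the direction of reflection. The conditions on $g_s$ below are required for $dY$-almost every $s$. If $P$ is a closed convex polyhedron and $z\in\partial P$, we denote by $F_z$ the smallest face of $P$ containing $z$, and by $T_z$ the linear space parallel to $F_z$.

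\begin{prop}
\label{prop:refl}
Let $X$ be a partly reflected diffusion satisfying~\eqref{eq:coef}. Assumption~\eqref{eq:R} holds in each of the following cases.
\begin{itemize}
\item[(a)] The domain $G$ is convex and satisfies~\eqref{eq:balls}, and the reflection is normal, that is, $\langle y-X_s,g_s\rangle\geq0$ for all $y\in G$. Then one can take $h=\kappa^2/2+\kappa+d\Lambda$.
\item[(b)] The domain $G$ is $C^2$ with inward unit normal $n$, and $\langle n(X_s),g_s\rangle\geq c|g_s|$ for some $c>0$. Then $h$ depends only on $G,c,\rho,\Lambda$.
\item[(c)] The domain $G$ lies in a closed convex polyhedron $P$, and $(X_s,g_s)\in\cD$, where $\cD\subset\partial P\times\RR^d$ is a compact set whose sections $\cD_z$ are convex and satisfy
\begin{equation}
\label{eq:transv}
\cD_z\cap T_z=\emptyset,\qquad\forall z\in\partial P.
\end{equation}
Then $h$ depends only on $P,\cD,\rho,\Lambda$.
\end{itemize}
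\end{prop}

In case (c), the directions may vary measurably within $\cD$. For constant directions, let $I$ be the set of facets containing a point $z\in\partial P\cap\overline G$, and take for $\cD_z$ the convex hull of $\{g_j:j\in I\}$. Then~\eqref{eq:transv} says that the matrix $\mathsf R_I=(\langle n_i,g_j\rangle)_{i,j\in I}$ has no nonzero nonnegative vector in its kernel. This is true if $\mathsf R_I$ is invertible. It is also true if some linear combination of the $n_i$, $i\in I$, has a positive scalar product with every $g_j$, $j\in I$. The latter property is part of the assumptions of~\cite{DW}. It follows from the completely-$\mathcal S$ condition, which is stable under transposition~\cite{RW}.

\begin{proof}
We use a test function, as in Lions and Sznitman~\cite{LiS}. Suppose that $\varphi\in C^2(\RR^d)$ satisfies $\langle\nabla\varphi(X_s),g_s\rangle\geq|g_s|$. Apply It\^o's formula up to time $\rho^2\wedge\tau\wedge\inf\{t:|K|_t\geq k\}$ and let $k\to\infty$. This gives
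\[
\EE_x|K|_{\rho^2\wedge\tau}\leq\max_{\overline G}\varphi-\min_{\overline G}\varphi+\rho^2\sup_{\overline G}|L\varphi| .
\]
In case (a), letting $y$ range over $B(x_0,\rho)$ gives $\langle x_0-X_s,g_s\rangle\geq\rho|g_s|$, so we can take $\varphi(x)=-|x-x_0|^2/(2\rho)$. In case (b), we take $\varphi$ equal to $1/c$ times the signed distance to $\partial G$ near $\partial G$.

In case (c), let $S_k$ be the union of the faces of $P$ of dimension at most $k$, and let $\cD^k=\{(z,g)\in\cD:z\in S_k\}$. For $k=-1,\ldots,d-1$, we construct by induction $\varphi_k\in C_c^\infty(\RR^d)$ such that $\langle\nabla\varphi_k(z),g\rangle>0$ on $\cD^k$. Since $\cD^{d-1}=\cD$ is compact, a large multiple of $\varphi_{d-1}$ is then the required function.

We start from $\varphi_{-1}=0$. Given $\varphi_{k-1}$, consider the compact set
\[
Z=\{(z,g)\in\cD^k:\langle\nabla\varphi_{k-1}(z),g\rangle\leq0\},
\]
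and let $Z'$ be its projection on $\partial P$. Let $z\in Z'$. Then $z\notin S_{k-1}$, so $F_z$ is the only face of dimension at most $k$ which contains $z$. By~\eqref{eq:transv} and the separation theorem, there is $e_z\perp T_z$ such that $\langle e_z,g\rangle>0$ for all $g\in\cD_z$. Since $\cD$ is compact, there is an open ball $U_z$ around $z$ such that $U_z\cap S_k\subset F_z$, and such that $\langle e_z,g\rangle>0$ whenever $(y,g)\in\cD$ and $y\in U_z$.

Choose $\chi_z\in C_c^\infty(U_z)$ nonnegative, with $\chi_z(z)>0$. Finitely many of the sets $\{\chi_z>0\}$ cover $Z'$. Let $\Psi(x)$ be the corresponding finite sum of the functions $\chi_z(x)\langle e_z,x-z\rangle$. Since $\langle e_z,x-z\rangle$ vanishes on $F_z$, we have
\[
\nabla\Psi=\sum_z\chi_ze_z\qquad\text{on }S_k .
\]
Thus $\langle\nabla\Psi(y),g\rangle$ is nonnegative on $\cD^k$ and positive on $Z$. For $\lambda$ large, $\varphi_k=\varphi_{k-1}+\lambda\Psi$ has the required property.
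\end{proof}

\begin{cor}
\label{cor:convex}
For a partly reflected diffusion with normal reflection in a convex domain, under~\eqref{eq:balls} and~\eqref{eq:coef}, the conclusions of Theorem~\ref{thm:main} hold with
\[
\gamma=\rho^{-2}\kappa^{-N\kappa},\qquad N=N(d,\Lambda),
\]
whatever the killing rule. For the models~\eqref{eq:polytope} with normal reflection, one can take
\[
\rho=\min\Big(\frac{\min_i\ell_i}{2d},\frac1{\|b\|_\infty}\Big),\qquad\kappa=\frac{\sqrt d\,\max_i\ell_i}\rho .
\]
In particular, the resources affect this rate only through $\ell_1,\ldots,\ell_d$, and their number $r$ plays no role.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:refl}(a), $\kappa+h\leq\kappa^C$ with $C=C(d,\Lambda)$. The closure of~\eqref{eq:polytope} lies in $\prod_i[0,\ell_i]$. By convexity it contains the simplex $\{x\geq0:\sum_ix_i\leq\min_i\ell_i\}$, whose inradius is $\min_i\ell_i/(d+\sqrt d)$. This gives~\eqref{eq:balls}.
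\end{proof}

\section{Optimality of the rate}
\label{sec:sharp}

For the Laplacian in a convex domain of diameter $D$, the spectral gap is at least $\pi^2/D^2$ when the whole boundary is reflecting~\cite{PW}, and at least $3\pi^2/D^2$ when it is absorbing~\cite{AC}. One might therefore expect a polynomial rate in Corollary~\ref{cor:convex}. With mixed conditions this fails, even for Brownian motion.

\begin{thm}
\label{thm:sharp}
Let $d\geq2$ and $\rho>0$, and let $\kappa$ be large enough in terms of $d$. There are a convex polytope $G$ satisfying~\eqref{eq:balls} and a closed set $A\subset\partial G$ with the following property. If the normally reflected diffusion with generator $\Delta$, absorbed on $A$, satisfies~\eqref{eq:CSV} for some $C$ and $\gamma$, then $\gamma\leq\rho^{-2}\kappa^{-\kappa/2}$.
\end{thm}

\begin{proof}
By scaling, we may assume that $\rho=1/2$. Let $\ell=\kappa/2-\sqrt d\geq5$, let $w(x)=1-|x_1|/\ell$, and set
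\begin{align*}
G&=\{x:\ |x_2|<w(x),\ |x_i|<1\text{ for }i\geq3\},\\
A&=\{x\in\overline G:\ |x_2|=w(x),\ |x_1|\leq\ell-3\}.
\end{align*}
Then~\eqref{eq:balls} holds with $x_0=0$. In the plane, $G$ is a long rhombus whose sides are absorbing except near the two sharp tips. We show by an Agmon estimate~\cite{Agm} that the tips almost do not communicate.

The semigroup is symmetric in $L^2(G)$. Its Dirichlet form is $\int_G|\nabla f|^2$, and the form domain $\mathcal F$ is the closure in $H^1(G)$ of the Lipschitz functions vanishing near $A$ (see~\cite{BH} for the reflected process). Let $\alpha,\eta,\lambda_0$ be given by Corollary~\ref{cor:convex}, and let $u=\eta/\|\eta\|_{L^2}\in\mathcal F$. Both $u$ and $\alpha$ are invariant under $x_1\mapsto-x_1$, since $\eta=\lim_te^{\lambda_0t}P_t1$ and $\alpha$ is unique. For Lipschitz $\chi$, testing the eigenvalue equation against $\chi^2u$ gives
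\begin{equation}
\label{eq:ground}
\int_G|\nabla(\chi u)|^2=\int_G(\lambda_0\chi^2+|\nabla\chi|^2)\,u^2 .
\end{equation}
For nonzero $f\in\mathcal F$, let $\mathcal R(f)=\int|\nabla f|^2/\int f^2$. By the spectral theorem and Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\int_Gf\,P_tf\geq e^{-t\mathcal R(f)}\int_Gf^2 .
\end{equation}
If $f$ is bounded, then $\|P_tf\|=O(e^{-\lambda_0t})$, so $\lambda_0\leq\mathcal R(f)$. The choice $f=(|x_1|-\ell+3)_+$ gives
\[
\lambda_0\leq\frac{\int_0^3s\,ds}{\int_0^3(3-s)^2s\,ds}=\frac23 .
\]

Let $G_0=G\cap\{|x_1|<\ell-3\}$ and $\chi=\max(1,(\ell-|x_1|)/3)^\ell$. Then $|\nabla\chi|=\chi/w$ on $G_0$, and $\chi=1$ outside $G_0$. Set $J=\int_{G_0}\chi^2u^2w^{-2}$. In $G_0$, the sections parallel to the $x_2$-axis have length $2w$, and $\chi u$ vanishes at both ends of almost all of them. The Poincar\'e inequality on these sections, \eqref{eq:ground} and $w\leq1$ give
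\[
\frac{\pi^2}4J\leq\int_G|\nabla(\chi u)|^2\leq\frac23(1+J)+J .
\]
Hence $J\leq1$, and therefore
\[
m:=\int_{G\cap\{|x_1|\leq1\}}u^2\leq\Big(\frac3{\ell-1}\Big)^{2\ell}\leq\frac12 .
\]

Finally, let $f=\max(-1,\min(x_1,1))\,u$. This function is bounded and odd in $x_1$, so $\alpha(f)=0$, and~\eqref{eq:CSV} implies $\|P_tf\|=O(e^{-(\lambda_0+\gamma)t})$. By~\eqref{eq:jensen} and~\eqref{eq:ground},
\[
\gamma\leq\mathcal R(f)-\lambda_0\leq\frac m{1-m}\leq2\Big(\frac3{\ell-1}\Big)^{2\ell}.
\]
Since $2\ell=\kappa-2\sqrt d$, the right-hand side is at most $\kappa^{-\kappa/2}$ for large $\kappa$.
\end{proof}

\section{Concluding remarks and open questions}
\label{sec:ccl}

For fixed $d$ and $\Lambda$, Corollary~\ref{cor:convex} and Theorem~\ref{thm:sharp} show that the worst value of $\log(1/(\rho^2\gamma))$, over convex domains with normal reflection and arbitrary absorbing sets, is of order $\kappa\log\kappa$. The example of Section~\ref{sec:sharp} is not of the form~\eqref{eq:polytope}, and we do not claim that the rate is optimal within that smaller class.

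The constant $N$ depends on the exponent in (K2), and we have no useful control of its growth with the number $d$ of processors. We have also not treated reflected diffusions which are not semimartingales, nor the lattice models. Proposition~\ref{prop:crit} makes no reference to diffusions, so in both cases it would be enough to prove the occupation bounds~\eqref{eq:U} and~\eqref{eq:L}.

\end{document}
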